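\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Lam}{\mathcal{L}}
\newcommand{\Xsub}{\mathcal{X}_{\textsc{sub}}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\opt}{opt}

\title{On the strength of scenario recourse inequalities --\\ Worst-case guarantees for vehicle routing relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Exact algorithms for vehicle routing rely on linear programs (LPs) that combine subtour elimination with capacity constraints. For demands given by scenarios, Ota and Fukasawa recently obtained such an LP from their scenario recourse inequalities (SRIs). We study how far these LPs can be from the optimum when costs are metric and the number of routes is free. Classical arguments give a factor of $5/2$, and the $4/3$ conjecture for the traveling salesman problem would lower it to $7/3$. We prove the factor $7/3$ unconditionally, both for SRIs with arbitrarily correlated demands and for the standard relaxation of capacitated vehicle routing with unit demands. The factor is exact for the recourse policy that starts with a random load. In the Euclidean plane, we show that the integrality gap under scenario-optimal recourse is asymptotically exactly $2$. The main tool is a sharp inequality: if a fractional tour $x$ can carry the demands to the depot, then some tour costs at most $2c^\T x-\frac23\Delta$, where $\Delta$ is the radial lower bound. In particular, the conjectured bound of $\frac43c^\T x$ holds at every such point with $c^\T x=\Delta$.

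\section{Introduction}

In a two-stage \emph{Vehicle Routing Problem with Stochastic Demands} (VRPSD), routes are chosen before the demands are known, and a vehicle that runs out of capacity makes extra trips to the depot. Branch-and-cut methods usually bound the cost of these trips with \emph{integer L-shaped} (ILS) cuts (see \citealp{OF25}). For demands given by scenarios, \citet{OF26} introduced \emph{scenario-optimal recourse policies} and formulated the resulting problem with \emph{scenario recourse inequalities} (SRIs). They proved that SRIs dominate several classes of ILS cuts. The root gaps in their experiments fell most when neither the number of routes nor the expected loads were constrained. With one scenario and no recourse, SRIs become the rounded capacity inequalities of \citet{LND85}, which underlie exact methods for the \emph{Capacitated Vehicle Routing Problem} (CVRP).

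We ask what these relaxations guarantee on every metric instance. Let $z^*$ be the LP bound, $\tau$ the cost of an optimal traveling salesman tour, and $\Delta\le z^*$ the radial lower bound. Tour partitioning \citep{HR85} and its stochastic version \citep{GNR12} give a solution of cost at most $\tau+\Delta$. Since $\tau\le\frac32z^*$ \citep{W80}, the integrality gap is at most $5/2$. The only improvements that we know of are the minute ones inherited from the subtour LP, beginning with \citet{KKO22}. The $4/3$ conjecture for that LP, which is known only in special cases (e.g., \citealp{JKW23}), would give $7/3$.

Approximation algorithms have gone further. \citet{BTV23} first improved on tour partitioning. \citet{ZX26} then used matroid parity to find a tour of cost at most $2\,\mathrm{OPT}-\Delta$. This gives a $2$-approximation for split deliveries, also with stochastic demands, and \citet{Wang26} used it in a $5/2$-approximation for unsplittable demands. These analyses start from an optimal \emph{integer} solution, so they do not bound the integrality gap. In fact, the inequality of Zhao and Xiao becomes false when $\mathrm{OPT}$ is replaced by $z^*$ (Proposition~\ref{prop:tree}).

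We show that the correct inequality for the LP is
\[
\tau\ \le\ 2z^*-\tfrac23\Delta .
\]
The proof maps an LP solution into a polytope that is essentially the fractional relaxation, in the sense of \citet{VV92}, of the matroid parity instance of \citet{ZX26}. Vande Vate proved that such relaxations are half-integral. We need more, and show that every extreme point is a sequence of integral trees, each attached to its predecessors by one unit edge or two half-edges. We round this structure with parity corrections of probability $1/3$ and removable pairs of edges, an idea of \citet{MS16} (see also \citealp{SWZ14}). Their pairs must share a vertex, whereas ours need not. We overcome this by randomly switching the parity of all edges that carry half a unit of flow.

The paper establishes the following results.
\begin{itemize}
\item The inequality above holds for every fractional tour that can carry the demands, and its coefficient $2/3$ cannot be increased (Theorem~\ref{thm:tour} and Proposition~\ref{prop:tree}).
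\item The SRI relaxation has integrality gap at most $7/3$, for any number of scenarios. For the policy with a random initial load, the worst case is exactly $7/3$ (Theorem~\ref{thm:gap}). The usual ILS cuts have no constant guarantee (Example~\ref{ex:ils}).
\item The two-index relaxation of the CVRP has integrality gap at most $7/3$ for unit demands and at most $10/3$ in general, instead of $5/2$ and $7/2$ (Corollary~\ref{cor:other}).
\item In the plane, the asymptotic integrality gap of the SRI relaxation is exactly $2$ (Theorem~\ref{thm:plane} and Proposition~\ref{prop:plane}).
\end{itemize}
For scenario-optimal recourse in general metrics we do not determine the exact gap. It lies between $2$ and $7/3$.

Section~\ref{sec:problem} recalls the problem and its relaxation. Section~\ref{sec:trees} decomposes LP solutions into half-integral points, which Section~\ref{sec:round} rounds to tours. Section~\ref{sec:gaps} derives the guarantees, and Section~\ref{sec:end} lists open questions.

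\paragraph{Notation.} We write $[k]=\{1,\dots,k\}$, $(a)^+=\max\{0,a\}$ and $f(S)=\sum_{i\in S}f_i$. For an edge set $E$ and a vertex set $S$, the edges with both ends in $S$ form $E(S)$, and those with exactly one end in $S$ form $\delta(S)$. An edge set is \emph{even} if every vertex has even degree in it, and $\oplus$ denotes symmetric difference.

\section{Problem description and linear relaxations}\label{sec:problem}

\subsection{Input data and routing plans}

The vertices of a complete graph $(V,E)$ are a depot $0$ and a set $V_+$ of customers. The costs $c\in\R^E_+$ satisfy the triangle inequality, and distinct vertices may be at distance zero. We put $r_v=c_{0v}$ and $r_0=0$. The vehicle capacity is scaled to $1$. Scenario $\xi\in[N]$ has probability $p_\xi$ and demands $d^\xi\in[0,1]^{V_+}$, and $\bar d=\sum_\xi p_\xi d^\xi$. The \emph{radial bound} of a vector $d\in\R^{V_+}_+$ is $\Delta(d)=2\sum_v r_vd_v$, and we abbreviate $\Delta=\Delta(\bar d)$.

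A \emph{route} $R=(v_1,\dots,v_\ell)$ leaves the depot, visits distinct customers in this order, and returns. Its \emph{subroutes} are the tuples $(v_i,\dots,v_j)$. A \emph{routing plan} is a set of routes, of any size, that partitions the customers. Routing plans correspond to the integer points of
\[
\Xsub=\{x\in\R^E_+:\ x(\delta(v))=2\ \ \forall v\in V_+,\quad x(\delta(S))\ge2\ \ \forall\,\emptyset\ne S\subseteq V_+\}.
\]
Given a recourse function $\Q$, let $\opt(\Q)$ be the minimum of $\sum_R[c(R)+\Q(R)]$ over all routing plans. Let $\tau$ be the least cost of a single route through all customers. By shortcutting, every connected multigraph on $V$ with even degrees costs at least $\tau$.

\subsection{Recourse functions}

Unloading at customer $v$ takes a round trip of cost $2r_v$. By Theorem~2 of \citet{OF26} and its proof, a vector $y\in\mathbb Z_+^{V_+}$ of such trips is feasible for route $R$ in scenario $\xi$ if and only if
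\begin{equation}\label{eq:action}
y(R')\ge\lceil d^\xi(R')\rceil-1\qquad\text{for every subroute $R'$ of $R$.}
\end{equation}
The \emph{scenario-optimal} recourse cost $\Q^*(R)$ is the expectation over $\xi$ of the minimum of $\sum_v2r_vy_v$ subject to \eqref{eq:action}. Ota and Fukasawa also allow bounds $y\le b$. All the vectors $y$ that we construct are at most $\mathbf 1$, so our results hold for every $b\ge\mathbf 1$.

The next policy, from \citet{GNR12}, needs no advance knowledge of the scenario. Draw a fictitious initial load $U$ uniformly from $[0,1)$, and unload whenever $U$ plus the demand collected so far reaches a new integer. Let $\Q_U(R)$ be its expected cost.

\begin{lemma}\label{lem:random}
We have $\opt(\Q^*)\le\opt(\Q_U)=\tau+\Delta$.
\end{lemma}
\begin{proof}
The policy unloads at least $\lfloor d^\xi(R')\rfloor$ times on each subroute $R'$, so it satisfies \eqref{eq:action} and $\Q^*\le\Q_U$. In scenario $\xi$ it unloads at $v$ with probability $d^\xi_v$. Hence every plan has expected recourse cost $\Delta$, and the least routing cost of a plan is $\tau$.
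\end{proof}

\subsection{The SRI relaxation}

Using the degree equations, the LP relaxation of the formulation of \citet{OF26} can be written as
\begin{equation}\label{eq:sri}
\begin{aligned}
z^*=\min\ \ &c^\T x+\sum_{\xi\in[N]}\sum_{v\in V_+}2p_\xi r_vy^\xi_v\\
\text{s.t.}\ \ &x(\delta(S))+2y^\xi(S)\ge2\lceil d^\xi(S)\rceil\qquad\forall\,\emptyset\ne S\subseteq V_+,\ \xi\in[N],\\
&x\in\Xsub,\quad y\ge0.
\end{aligned}
\end{equation}
The displayed inequalities are the SRIs. By their Theorem~3, requiring $x$ to be integer gives the value $\opt(\Q^*)$. Our upper bounds use only a weak consequence of the SRIs. For $d\in\R^{V_+}_+$, define
\[
\K(d)=\{x\in\R^E_+:\ x(\delta(S))\ge2\max\{1,d(S)\}\quad\forall\,\emptyset\ne S\subseteq V_+\}.
\]

\begin{fact}\label{fact:K}
Some $x\in\K(\bar d)$ has $c^\T x=z^*$. Moreover, $\Delta(d)\le c^\T x$ for all $d\in\R^{V_+}_+$ and $x\in\K(d)$.
\end{fact}
\begin{proof}
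In an optimal solution of \eqref{eq:sri}, add $2\sum_\xi p_\xi y^\xi_v$ to each $x_{0v}$, and average the SRIs over the scenarios. For the second claim, let $S_\lambda=\{v:r_v>\lambda\}$. Then
\[
c^\T x\ge\sum_{uv\in E}|r_u-r_v|\,x_{uv}=\int_0^\infty x(\delta(S_\lambda))\,d\lambda\ge\int_0^\infty2d(S_\lambda)\,d\lambda=\Delta(d).\qedhere
\]
\end{proof}

\begin{example}\label{ex:ils}
Set cuts and partial route cuts \citep[Section~2.4]{OF26} can miss the radial bound almost entirely. On $\Xsub$, each of them bounds the recourse cost of a customer set $S$ from below by $L\cdot W(x)$, where $L\ge0$ and $W(x)\le2-x(\delta(S))/2$. Place $n\ge4$ customers, each with demand $1/2$, at one point at distance $1$ from the depot. Set $x_{0v}=4/n$, and $x_{uv}=(2-4/n)/(n-1)$ between customers. Then $x(\delta(S))$ is concave in $|S|$. It equals $2$ for $|S|=1$ and is at least $4$ for $|S|\in\{3,n\}$. Thus $x\in\Xsub$, and $W(x)\le0$ when $|S|\ge3$. When $|S|\le2$ we have $L=0$, since a route on $S$ never fails. These cuts therefore give a bound of at most $c^\T x=4$, while $z^*\ge\Delta=n$.\qed
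\end{example}

\section{Decomposing LP solutions into trees that carry flow}\label{sec:trees}

This section and the next prove our main theorem.

\begin{theorem}\label{thm:tour}
For every $d\in\R^{V_+}_+$ and every $x\in\K(d)$,
\[
\tau\ \le\ 2c^\T x-\tfrac23\Delta(d)\ =\ \tfrac43c^\T x+\tfrac23\bigl(c^\T x-\Delta(d)\bigr).
\]
\end{theorem}

Doubling a spanning tree gives a tour. If the tree contains two edge-disjoint paths from the location of $v$ to the depot, those paths need not be doubled, which saves at least $2r_v$. A point of $\K(d)$ fractionally contains $d_v$ such pairs of paths for each $v$, so one might hope to save $\Delta(d)$. We show that two thirds of this saving can always be realized.

\subsection{A polytope of trees and pairs}

Fix $d$ and $x\in\K(d)$, and take an integer $M\ge2\max_{v\in V_+}x(\delta(v))$. Replace each customer by $M$ copies at the same location, which does not change $\tau$. Let $W$ be the set of copies, let $V'=W\cup\{0\}$, and let $E'$ be the set of all edges on $V'$. Let $F$ be a separate set of zero-cost edges, one between any two copies of the same customer. For $g\in\R^F_+$, the \emph{supply} of $v\in W$ is $s_v=\sum_{e\in F:\,v\in e}g_e$.

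Define $\Pol$ as the set of all $(t,g)\in\R^{E'}_+\times\R^F_+$ with $t(E')=|W|$ and
\begin{subequations}\label{eq:P}
\begin{align}
t(E'(S))&\le|S|-1&&\forall\,\emptyset\ne S\subseteq V',\label{eq:Pa}\\
t(E'(S))+g(F(S))&\le|S|-1&&\forall\,\emptyset\ne S\subseteq W,\label{eq:Pb}\\
t(E'(S))+s(S)&\le|S|&&\forall\,S\subseteq W.\label{eq:Pc}
\end{align}
\end{subequations}
All coordinates lie in $[0,1]$. At an integer point, $t$ is a spanning tree, and the ends of the edges selected by $g$ have disjoint tree paths to the depot. Constraints \eqref{eq:Pb} are redundant for integer points, but they are essential for our rounding. The next lemma is proved in Appendix~\ref{app:lift}.

\begin{lemma}\label{lem:lift}
Some $(t,g)\in\Pol$ satisfies $c^\T t\le c^\T x$ and $\sum_{v\in W}r_vs_v=\Delta(d)$.
\end{lemma}

\subsection{The structure of extreme points}

\begin{proposition}\label{prop:extreme}
Every extreme point $(t,g)$ of $\Pol$ is half-integral. Moreover, $W$ has a partition $A_1,\dots,A_m$ such that, with $U_i=\{0\}\cup A_1\cup\dots\cup A_i$ and $U_0=\{0\}$, the following hold for all $i\in[m]$:
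\begin{enumerate}
\item[(a)] the restriction of $t$ to $E'(A_i)$ is the incidence vector of a spanning tree of $A_i$;
\item[(b)] the edges between $A_i$ and $U_{i-1}$ have total $t$-value $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: uncrossing.} Index the inequalities \eqref{eq:Pa} by the nonempty subsets of $V'$, and call them the first family. Index the others, the second family, by the nonempty subsets of $W\cup\{*\}$, where $*$ is a new element: $S$ stands for \eqref{eq:Pb} and $S\cup\{*\}$ for \eqref{eq:Pc}. The inequality with index $X$ has right-hand side $|X|-1$. A variable has coefficient $(|X\cap h|-1)^+$ in it, where $h=e$ for $t_e$ and $h=e\cup\{*\}$ for $g_e$, except that $g$ is absent from the first family.

These coefficients are supermodular in $X$. Hence, if two tight sets $X,Y$ of one family intersect, then $X\cap Y$ and $X\cup Y$ are tight. Their rows also have the same sum as the rows of $X$ and $Y$ on the support of $(t,g)$. As in \citet{J01}, it follows that any maximal laminar collection $\Lam$ of tight sets of a family spans all tight rows of that family on the support. Otherwise, take a tight $X$ outside the span that crosses the fewest members of $\Lam$, where two sets cross if they intersect and neither contains the other. By maximality, $X$ crosses some $Y\in\Lam$. Both $X\cap Y$ and $X\cup Y$ cross fewer members than $X$, so their rows are in the span. Then so is the row of $X$, a contradiction.

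Choose a maximal chain $\{0\}=U_0\subsetneq\dots\subsetneq U_m=V'$ of tight sets of the first family, and extend it to a maximal laminar collection $\Lam_1$ of such sets. The members of $\Lam_1$ that contain $0$ are exactly the $U_i$. Let $\Lam_2$ be a maximal laminar collection for the second family.

\emph{Step 2: half-integrality.} In each $\Lam_j$, subtract from the row of every set the rows of its maximal proper subsets in $\Lam_j$. The resulting \emph{reduced} equations have nonnegative integer coefficients and integer right-hand sides. The coefficients of a variable over one collection sum to at most $|h|-1$. Over both collections they therefore sum to at most $2$.

Let $\Phi$ be the set of variables with fractional values. By extremality, the reduced rows restricted to $\Phi$ have rank $|\Phi|$, so at least $|\Phi|$ of these restrictions are nonzero. The entries of a nonzero restriction sum to at least $2$, since otherwise its equation would make a variable of $\Phi$ integer. All entries together sum to at most $2|\Phi|$, so each nonzero restriction has sum exactly $2$. Its equation thus says that two variables of $\Phi$, possibly the same one, add up to $1$. Setting every variable of $\Phi$ to $1/2$ solves these equations, and the solution is unique. Hence $(t,g)$ is half-integral. We have also shown that each reduced row of $\Lam_1$ contains zero or two edges with fractional $t$-value.

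\emph{Step 3: tight sets without the depot.} Suppose that $S\subseteq W$ is tight in \eqref{eq:Pa}. By the description of the spanning tree polytope \citep{E71}, the restriction of $t$ to $E'(S)$ is a convex combination of spanning trees $T$ of $S$. Let $t^T$ be obtained by replacing this restriction with the incidence vector of $T$. We claim that $(t^T,g)\in\Pol$.

Only inequalities whose index $X$ meets $S$ are affected. Passing from $X$ to $X\cup S$ raises the right-hand side by $|S\setminus X|$. It raises the left-hand side at $(t^T,g)$ by at least $(|S|-1)-(|S\cap X|-1)=|S\setminus X|$. The inequality for $X\cup S$ holds, since its left-hand side is the same as at $(t,g)$. Hence the inequality for $X$ holds too. This proves the claim, and extremality implies that $t$ is integral on $E'(S)$.

\emph{Step 4: the partition.} Put $A_i=U_i\setminus U_{i-1}$. The set $E'(U_i)\setminus E'(U_{i-1})$ has $t$-value $|A_i|$. By Step~3, all its fractional edges occur in the reduced row of $U_i$, so there are at most two. It therefore contains at least $|A_i|-1$ edges of value $1$.

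If one of these joins some $v\in A_i$ to $U_{i-1}$, then $U_{i-1}\cup\{v\}$ is tight. Maximality of the chain gives $A_i=\{v\}$, and (a) and (b) hold. Otherwise they all lie inside $A_i$. By \eqref{eq:Pa}, they form a spanning tree of $A_i$ and $t$ vanishes on the rest of $E'(A_i)$. This gives (a), and (b) follows.
\end{proof}

\subsection{A half-integral flow}

Fix an extreme point $(t,g)$ and its partition. We call the sets $A_i$ \emph{blocks}. The \emph{exits} of $A_i$ are the edges in the support of $t$ between $A_i$ and $U_{i-1}$, directed away from $A_i$. A block has either one exit of value $1$ or two exits of value $1/2$. In the second case, its \emph{spine} is the possibly empty path in its tree between the tails of the two exits.

Let $S$ be a nonempty union of blocks, and let $t^+(S)$ be the total value of the exits that leave $S$. Then $t(E'(S))=|S|-t^+(S)$, so \eqref{eq:Pb} and \eqref{eq:Pc} give
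\begin{equation}\label{eq:out}
t^+(S)\ge1+g(F(S))\qquad\text{and}\qquad t^+(S)\ge s(S).
\end{equation}

\begin{lemma}\label{lem:flow}
There is a flow to the depot in which each $v\in W$ has net outflow $s_v$ and exits are used only in their own direction, such that the amount $\varphi_e$ on each edge $e\in E'$ satisfies $\varphi_e\in\{0,\frac12,1\}$ and $\varphi_e\le t_e$. Moreover, $\varphi_e\le\frac12$ on every spine, and $\sum_vr_vs_v\le c^\T\varphi$.
\end{lemma}
\begin{proof}
Contract the blocks and give the exits capacities $t$. By \eqref{eq:out} and the max-flow/min-cut theorem, the supplies can be sent to the depot. The data are half-integral, so we may choose a half-integral flow. It extends uniquely to the trees of the blocks, and the extension is half-integral.

Suppose that a tree edge $e$ splits its block into $X$ and $X'$ and carries flow into $X$. Supplies are nonnegative, so this flow must leave $X$ by exits with tail in $X$. Their capacity is at most $1$, and it is $1/2$ if $e$ lies on the spine. Finally, $\sum_vr_vs_v$ is the sum of $\varphi_{uv}(r_u-r_v)$ over the edges, directed along the flow, and $r_u-r_v\le c_{uv}$.
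\end{proof}

\section{Rounding an extreme point to a tour}\label{sec:round}

We keep $(t,g)$ and $\varphi$ fixed. Let $H$ be the multigraph on $V'$ formed by the supports of $t$ and $g$. Our tour will traverse a random even set $Z\subseteq E(H)$ once, and will double other edges to stay connected. Thus we want $Z$ to contain the edges with much flow, and to contain exactly one exit of each block with much flow.

\subsection{Even subgraphs}

\begin{fact}\label{fact:even}
Every multigraph has a random even edge set that contains each edge other than a bridge with probability at least $2/3$.
\end{fact}
\begin{proof}
Delete the bridges, and let $O$ be the set of vertices of odd degree in what remains. \citet{EJ73} proved that a vector $a\ge0$ dominates a convex combination of $O$-joins if $a(\delta(S))\ge1$ whenever $|S\cap O|$ is odd. Each such cut has an odd number of edges, and hence at least three. So some random $O$-join contains each edge with probability at most $1/3$. Take its complement among the remaining edges.
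\end{proof}

We apply this fact to a modified graph $H'$. For each block $A_i$ with two exits $e=uw$ and $e'=u'w'$, where $u,u'\in A_i$, delete $e$ and $e'$. Add a new vertex $q_i$ and the edges $q_iw$, $q_iw'$ and $uq_i$. We call $uq_i$ the \emph{stem} of the block. An even set contains the stem if and only if it contains exactly one of $q_iw$ and $q_iw'$.

\begin{lemma}\label{lem:bridge}
No edge with $\varphi_e=1$ is a bridge of $H'$. Neither is the stem of a block whose exits carry positive total flow.
\end{lemma}
\begin{proof}
Let $e^*$ be a bridge of the connected graph $H'$, and let $B$ be its side that does not contain the depot. Take the smallest $i$ such that $B$ meets $A_i$ or contains $q_i$. Then $B\cap U_{i-1}=\emptyset$. If $q_i$ exists, it is not in $B$, because two edges join it to $U_{i-1}$. Hence $B$ meets $A_i$, and $e^*$ is a tree edge, the unit exit, or the stem of $A_i$.

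Every other block therefore lies on one side of the bridge, together with the heads of its exits. So $S=(B\cap W)\cup A_i$ is a union of blocks, and only exits of $A_i$ can leave it. Thus $t^+(S)\le1$, and \eqref{eq:out} gives $g(F(S))=0$. No edge in the support of $g$ leaves $B$, so $s(B\cap W)=0$. In other words, the net flow out of $B\cap W$ is zero.

If $e^*$ is the stem, then the edges of $H$ leaving $B\cap W$ are the two exits of $A_i$. Both point outward, so neither carries flow. If $e^*$ is a unit exit or a tree edge off the spine, then it is the only edge of $H$ leaving $B\cap W$, so $\varphi_{e^*}=0$. If $e^*$ lies on the spine, then $\varphi_{e^*}\le1/2$ by Lemma~\ref{lem:flow}.
\end{proof}

\begin{lemma}\label{lem:Z}
There is a random even set $Z\subseteq E(H)$ with the following properties.
\begin{enumerate}
\item[(a)] If $\varphi_e=1$, then $\Prob(e\in Z)\ge2/3$. If $\varphi_e=1/2$, then $\Prob(e\in Z)=1/2$.
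\item[(b)] If $e,e'$ are the exits of a block and $\varphi_e=\varphi_{e'}=1/2$, then $\Prob(e\notin Z,\ e'\notin Z)\le1/6$.
\item[(c)] If $\varphi_e=1/2$ and $\varphi_{e'}=0$, then $\Prob(e\notin Z,\ e'\notin Z)=\frac12\Prob(e'\notin Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:even} to $H'$ to obtain $Z'$. Map the edges of $H'$ to edge sets of $H$ as follows. A stem maps to $\emptyset$, the edge $q_iw$ maps to $\{e\}$, and $q_iw'$ maps to $e'$ together with the spine of $A_i$. Every other edge maps to itself. Let $Z_1$ be the symmetric difference of the images of the edges of $Z'$. Once each $q_i$ is identified with the other end of its stem, every image is a path with the same ends as the original edge. So $Z_1$ is even.

An edge with $\varphi_e=1$ lies on no spine, so by Lemma~\ref{lem:bridge} it belongs to $Z_1$ with probability at least $2/3$. In the setting of (b), the same lemma applied to the stem shows that $Z_1$ contains exactly one of $e,e'$ with probability at least $2/3$.

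We have no control yet over the spines. To regain it, define
\[
Z_0=\{e\in E':\varphi_e=\tfrac12\}\cup\{e\in F:g_e=\tfrac12\}.
\]
Doubling the flow conservation equation at $v\in W$ and reducing it modulo $2$ shows that $v$ has even degree in $Z_0$. Then so does the depot. Toss an independent fair coin, and let $Z$ be $Z_1$ or $Z_1\oplus Z_0$ accordingly. Both sets are even.

Among the edges of $E'$, the coin switches exactly those with flow $1/2$. This gives (a) and (c). In (b) it switches both exits, so $Z$ still contains exactly one of them with probability at least $2/3$. Each exit has probability $1/2$, so the events ``both'' and ``neither'' are equally likely. Each therefore has probability at most $1/6$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tour}}

Build a random multigraph on $V'$ from three kinds of edges:
\begin{itemize}
\item one copy of each edge of $Z$;
\item two copies of each edge $e\in E'\setminus Z$ with $t_e=1$;
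\item for each block with two exits, neither of them in $Z$, two copies of the exit with less flow, where ties are broken by a fresh fair coin.
\end{itemize}
All degrees are even. The multigraph contains the tree and an exit of every block, so it is connected by induction on the blocks. Its cost is therefore at least $\tau$. Edges of $F$ cost nothing. We claim that the expected multiplicity $\mu_e$ of each $e\in E'$ satisfies
\begin{equation}\label{eq:mult}
\mu_e\le2t_e-\tfrac23\varphi_e .
\end{equation}
This is trivial if $t_e=0$. If $t_e=1$, then $\mu_e=2-\Prob(e\in Z)$, and Lemma~\ref{lem:Z}(a) gives \eqref{eq:mult}. It remains to consider the two exits $e,e'$ of a block, with $\varphi_e\ge\varphi_{e'}$. Let $\pi$ be the probability that neither belongs to $Z$. The right-hand side of \eqref{eq:mult} is $1$ for an exit without flow and $2/3$ for an exit with flow $1/2$.
\begin{itemize}
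\item If $\varphi_e=\varphi_{e'}=0$, then $\mu_e=\Prob(e\in Z)+\pi\le1$, and likewise for $e'$.
\item If $\varphi_e=\varphi_{e'}=1/2$, then $\mu_e=\mu_{e'}=\frac12+\pi\le\frac23$ by Lemma~\ref{lem:Z}(b).
\item If $\varphi_e=1/2$ and $\varphi_{e'}=0$, then $\mu_e=\frac12$, and $\mu_{e'}=\Prob(e'\in Z)+2\pi=1$ by Lemma~\ref{lem:Z}(c).
\end{itemize}
This proves \eqref{eq:mult}. Together with Lemma~\ref{lem:flow}, it gives
\[
\tau\le2c^\T t-\tfrac23c^\T\varphi\le2c^\T t-\tfrac23\sum_{v\in W}r_vs_v .
\]
The last expression is linear in $(t,g)$. It is at least $\tau$ at every extreme point of $\Pol$, and hence on all of $\Pol$. Lemma~\ref{lem:lift} completes the proof.\qed

\section{Worst-case guarantees}\label{sec:gaps}

\subsection{General metrics}

The coefficient $2/3$ in Theorem~\ref{thm:tour} cannot be increased, even for points that satisfy all SRIs. Appendix~\ref{app:tree} proves the following.

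\begin{proposition}\label{prop:tree}
For all integers $m,K\ge2$, there is an instance with one scenario such that $z^*\le m+1$, $\Delta=m-1$ and $\tau\ge(1-1/K)(4m-1)/3$.
\end{proposition}

\begin{theorem}\label{thm:gap}
Every instance satisfies
\[
z^*\le\opt(\Q^*)\le\opt(\Q_U)\le2z^*+\tfrac13\Delta\le\tfrac73z^* .
\]
The supremum of $\opt(\Q_U)/z^*$ over all instances with $z^*>0$ is exactly $7/3$.
\end{theorem}
\begin{proof}
Fact~\ref{fact:K} and Theorem~\ref{thm:tour} give $\Delta\le z^*$ and $\tau\le2z^*-\frac23\Delta$. Now apply Lemma~\ref{lem:random}. For the last claim, let $m$ and $K$ grow in Proposition~\ref{prop:tree}.
\end{proof}

The guarantee is attained by a single route and by a policy that never looks ahead. Theorem~\ref{thm:tour} also applies to deterministic demands and to the \emph{classical} recourse function $\Q_C$, in which the vehicle starts empty and unloads only when its capacity is exceeded.

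\begin{corollary}\label{cor:other}
\begin{enumerate}
\item[(a)] Let $d\in[0,1]^{V_+}$, and let $x\in\Xsub$ satisfy $x(\delta(S))\ge2d(S)$ for all $S\subseteq V_+$. Then the CVRP with demands $d$ has a solution of cost at most $\frac{10}3c^\T x$. If all demands equal $1/k$ for an integer $k$, or if demands may be split, it has one of cost at most $\frac73c^\T x$.
\item[(b)] Every instance satisfies $\opt(\Q_C)\le\frac{15}4z^*$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Tour partitioning gives a solution of cost at most $\tau+2\Delta(d)$ in general \citep{AG87}, and at most $\tau+\Delta(d)$ in the two special cases \citep{HR85}; see also \citet{BTV23}. Since $x\in\K(d)$, Theorem~\ref{thm:tour} and Fact~\ref{fact:K} give both bounds.

(b) Fix a scenario and a direction of an optimal tour. Let $\rho(\lambda)$ be the depot distance of the customer being served when the cumulative demand is $\lambda$, taken to be right-continuous. The classical policy pays $2\rho(j)$ for each positive integer $j$ below the total demand. Now $\rho(j)$ is at most $\int_{j-1}^j\rho$ plus the sum of the upward jumps of $\rho$ in $(j-1,j]$, and all upward jumps together sum to at most $\tau/2$. Hence $\opt(\Q_C)\le2\tau+\Delta$. This is at most $3z^*+\Delta$ by the bound $\tau\le\frac32z^*$ of \citet{W80}, and at most $4z^*-\frac13\Delta$ by Theorem~\ref{thm:tour}. Average the two bounds with weights $1/4$ and $3/4$.
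\end{proof}

\subsection{Euclidean instances}

The loss of $\Delta/3$ comes from requiring paths to the depot to start in pairs. In the plane, most paths can instead be paired with one that starts nearby. Let $r_{\max}=\max_vr_v$.

\begin{theorem}\label{thm:plane}
If $c$ is the Euclidean distance between points of the plane, then for every $\varepsilon>0$,
\[
\opt(\Q^*)\le\opt(\Q_U)\le(2+\varepsilon)z^*+2\lceil3/\varepsilon\rceil^2\,r_{\max}.
\]
\end{theorem}
\begin{proof}
Consider an extreme point $(t,g)$ of $\Pol$ and the flow of Lemma~\ref{lem:flow}, with the blocks contracted. At most one unit leaves each block. By the integrality of network flows with node capacities, this flow is the expectation of a random integer flow in which at most one unit leaves each block and each $v\in W$ supplies one unit with probability $s_v$. The network is acyclic, so the integer flow consists of paths to the depot that share no block. Let $B\subseteq W$ be the set of their starting points.

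A block on one of the paths selects the exit used by that path. Any other block selects an exit $e$ with probability proportional to $t_e-\varphi_e$. Altogether, exit $e$ is selected with probability $t_e$. The selected exits and the trees of the blocks form a spanning tree $T$ with $\E\,c(T)=c^\T t$, in which the paths from $B$ to the depot are edge-disjoint. Double $T$ and delete one copy of each of these paths. The result is connected, costs at most $2c(T)-r(B)$, and has $B$ as its set of odd-degree vertices in $W$.

To correct the parities, let $L=\lceil3/\varepsilon\rceil$. For each $j\ge0$, cut the annulus $2^{-j-1}r_{\max}<r\le2^{-j}r_{\max}$ into at most $L^2$ cells with a square grid of spacing $2^{1-j}r_{\max}/L$. Two points $u,v$ of one cell satisfy $c_{uv}\le(4\sqrt2/L)\min\{r_u,r_v\}\le\varepsilon(r_u+r_v)$. Pair up the points of $B$ within each cell. Join the leftover point of each cell, and all points of $B$ with $r_v=0$, to the depot. The added edges cost at most $\varepsilon r(B)+2L^2r_{\max}$. Taking expectations,
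\[
\tau\le2c^\T t-(1-\varepsilon)\sum_{v\in W}r_vs_v+2L^2r_{\max}.
\]
As before, this extends to all of $\Pol$. Fact~\ref{fact:K} and Lemma~\ref{lem:lift} give $\tau+\Delta\le2z^*+\varepsilon\Delta+2L^2r_{\max}$. We conclude by Lemma~\ref{lem:random} and $\Delta\le z^*$.
\end{proof}

The next result, proved in Appendix~\ref{app:plane}, shows that the factor $2$ is necessary even for scenario-optimal recourse.

\begin{proposition}\label{prop:plane}
For every integer $k\ge1$, there is an instance in the plane with one scenario such that $r_{\max}\le2$, $2k\le z^*\le2k+3$ and $\opt(\Q^*)\ge4k-1$.
\end{proposition}

Consequently, the supremum of $\opt(\Q^*)/z^*$ over Euclidean instances with $z^*\ge\Lambda r_{\max}>0$ tends to $2$ as $\Lambda\to\infty$.

\section{Conclusion and future work}\label{sec:end}

A fractional tour is easier to round when much of its capacity is needed to reach the depot. This is also the case in which tour partitioning adds the most. Theorem~\ref{thm:tour} quantifies the trade-off and yields, for SRIs and for the two-index CVRP relaxation, the guarantees that the $4/3$ conjecture would give through tour partitioning.

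We conjecture that the integrality gap under scenario-optimal recourse is $2$ in every metric. By Proposition~\ref{prop:tree}, any bound below $7/3$ must use recourse that costs less than $\Delta$. Our results also leave open what can be guaranteed when the number of routes is fixed, or when unloading costs differ from $2c_{0v}$.

\begin{thebibliography}{99}\small
\bibitem[Altinkemer and Gavish(1987)]{AG87} K.~Altinkemer and B.~Gavish. Heuristics for unequal weight delivery problems with a fixed error guarantee. \emph{Operations Research Letters}, 6, 1987.
\bibitem[Blauth et~al.(2023)]{BTV23} J.~Blauth, V.~Traub, and J.~Vygen. Improving the approximation ratio for capacitated vehicle routing. \emph{Mathematical Programming}, 197, 2023.
\bibitem[Edmonds(1971)]{E71} J.~Edmonds. Matroids and the greedy algorithm. \emph{Mathematical Programming}, 1, 1971.
\bibitem[Edmonds and Johnson(1973)]{EJ73} J.~Edmonds and E.~L. Johnson. Matching, Euler tours and the Chinese postman. \emph{Mathematical Programming}, 5, 1973.
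\bibitem[Gupta et~al.(2012)]{GNR12} A.~Gupta, V.~Nagarajan, and R.~Ravi. Approximation algorithms for VRP with stochastic demands. \emph{Operations Research}, 60, 2012.
\bibitem[Haimovich and Rinnooy~Kan(1985)]{HR85} M.~Haimovich and A.~H.~G. Rinnooy~Kan. Bounds and heuristics for capacitated routing problems. \emph{Mathematics of Operations Research}, 10, 1985.
\bibitem[Jain(2001)]{J01} K.~Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. \emph{Combinatorica}, 21, 2001.
\bibitem[Jin et~al.(2023)]{JKW23} B.~Jin, N.~Klein, and D.~P. Williamson. A 4/3-approximation algorithm for half-integral cycle cut instances of the TSP. In \emph{IPCO}, 2023.
\bibitem[Karlin et~al.(2022)]{KKO22} A.~Karlin, N.~Klein, and S.~Oveis~Gharan. A (slightly) improved bound on the integrality gap of the subtour LP for TSP. In \emph{FOCS}, 2022.
\bibitem[Laporte et~al.(1985)]{LND85} G.~Laporte, Y.~Nobert, and M.~Desrochers. Optimal routing under capacity and distance restrictions. \emph{Operations Research}, 33, 1985.
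\bibitem[M\"omke and Svensson(2016)]{MS16} T.~M\"omke and O.~Svensson. Removing and adding edges for the traveling salesman problem. \emph{Journal of the ACM}, 63, 2016.
\bibitem[Ota and Fukasawa(2025)]{OF25} M.~J. Ota and R.~Fukasawa. On vehicle routing problems with stochastic demands -- Generic disaggregated integer L-shaped formulations. arXiv:2510.04043, 2025.
\bibitem[Ota and Fukasawa(2026)]{OF26} M.~J. Ota and R.~Fukasawa. On vehicle routing problems with stochastic demands -- Scenario-optimal recourse policies. arXiv:2604.02496, 2026.
\bibitem[Schalekamp et~al.(2014)]{SWZ14} F.~Schalekamp, D.~P. Williamson, and A.~van Zuylen. 2-matchings, the traveling salesman problem, and the subtour LP: A proof of the Boyd--Carr conjecture. \emph{Mathematics of Operations Research}, 39, 2014.
\bibitem[Vande~Vate(1992)]{VV92} J.~H. Vande~Vate. Fractional matroid matchings. \emph{Journal of Combinatorial Theory, Series B}, 55, 1992.
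\bibitem[Wang(2026)]{Wang26} Z.~Wang. Improved approximation for unsplittable capacitated vehicle routing using quota trees. arXiv:2610.28501, 2026.
\bibitem[Wolsey(1980)]{W80} L.~A. Wolsey. Heuristic analysis, linear programming and branch and bound. \emph{Mathematical Programming Study}, 13, 1980.
\bibitem[Zhao and Xiao(2026)]{ZX26} J.~Zhao and M.~Xiao. Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

Since $x\in\K(d)$, the max-flow/min-cut theorem gives numbers $f_{uv}=-f_{vu}$ with $|f_{uv}|\le x_{uv}$ and $\sum_uf_{vu}=2d_v$ for every customer $v$. Give each arc $(u,v)$ the weight $a_{uv}=(x_{uv}+f_{uv})/2\ge0$, so that $a_{uv}+a_{vu}=x_{uv}$. The weight leaving a nonempty set $S\subseteq V_+$ is
\begin{equation}\label{eq:aplus}
a^+(S)=\tfrac12x(\delta(S))+d(S)\ge\max\{1+d(S),\,2d(S)\}.
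\end{equation}
Write $o_v=a^+(\{v\})$. Then $d_v\le o_v\le x(\delta(v))\le M/2$.

We now put weights on arcs of $V'$. Each copy of a customer $v$ sends \emph{external} weight $a_{vu}/M^2$ to each copy of every other customer $u$, and $a_{v0}/M$ to the depot. It sends \emph{internal} weight $(1-o_v/M)/(M-1)$ to each other copy of $v$. Thus each copy sends a total of $1$. The depot sends nothing.

Let $t_e$ be the total weight of the two directions of $e$. Let $g$ spread the value $d_v$ evenly over the $\binom M2$ pairs of copies of $v$, so that each copy has supply $2d_v/M$. Then $c^\T t\le c^\T x$, $\sum_{v\in W}r_vs_v=\Delta(d)$ and $t(E')=|W|$. Since each copy sends weight $1$, inequality \eqref{eq:Pa} holds for all sets that contain the depot. The remaining constraints follow once we show that the weight leaving a nonempty set $S\subseteq W$ is at least $s(S)$ and at least $1+g(F(S))$.

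Let $S$ contain $j_v$ copies of $v$. Let $\mathbf S\subseteq V_+$ be a random set that contains each $v$ independently with probability $j_v/M$. The external weight leaving $S$ is $\E\,a^+(\mathbf S)$, where $a^+(\emptyset)=0$. By \eqref{eq:aplus}, it is at least $2\E\,d(\mathbf S)=s(S)$, which is the first bound. For the second, note that
\[
g(F(S))=\sum_vd_v\frac{j_v(j_v-1)}{M(M-1)}\le\E\,d(\mathbf S).
\]
Each customer with $0<j_v<M$ contributes internal weight at least $1-o_v/M\ge1/2$ to the weight leaving $S$. There are three cases.
\begin{itemize}
\item Some $j_v$ equals $M$. Then $\mathbf S$ is never empty, and the external weight is at least $1+\E\,d(\mathbf S)$ by \eqref{eq:aplus}.
\item Two customers have $0<j_v<M$. Then the internal weight is at least $1$ and the external weight is at least $\E\,d(\mathbf S)$.
\item The set $S$ consists of $j<M$ copies of one customer $v$. Then the weight leaving $S$ is at least $1+(j-1)o_v/M$, while $g(F(S))\le(j-1)d_v/M$.\qed
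\end{itemize}

\section{Proof of Proposition~\ref{prop:tree}}\label{app:tree}

Take a complete binary tree with levels $0,\dots,m$, whose root is at level $0$. Replace each edge between levels $i$ and $i+1$ by a path of $K$ equal edges and total length $2^{-i-1}$. Join every leaf to the depot by an edge of length $2^{-m}$. Replace each node at levels $1,\dots,m-1$ by a triangle $u,v,w$ of zero-length edges, attaching the parent path to $u$ and the two child paths to $v$ and $w$. All vertices other than the depot are customers, and $c$ is the shortest-path metric. The vertex $v$ of each triangle has demand $1/2$, and all other demands are zero. Level $i$ has $2^i$ nodes at distance $2^{-i}$ from the depot, so $\Delta=m-1$.

Set $x=1/2$ on the triangles and $x=1$ on the other edges of this graph. Then $c^\T x=m+1$, and all customers have degree $2$. Direct the paths and depot edges away from the root, and direct each triangle as $(u,v),(u,w),(v,w)$. This makes $x$ an acyclic flow with supply $2$ at the root and twice the demand at every other customer. Hence, for $\emptyset\ne S\subseteq V_+$,
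\[
x(\delta(S))=2d(S)+2\cdot\mathbb I(\text{the root is in }S)+2\cdot(\text{flow entering }S).
\]
If the root is not in $S$, the first vertex of $S$ in a topological order receives all its inflow from outside $S$. That inflow is $1$, unless the vertex has demand $1/2$, in which case it is $1/2$. In all cases, $x(\delta(S))\ge2$ and $x(\delta(S))\ge2d(S)+1\ge2\lceil d(S)\rceil$. So $(x,0)$ is feasible for \eqref{eq:sri}, and $z^*\le m+1$.

A tour corresponds to a closed walk of the same cost through all vertices of the graph. Along each of the paths that replaced a tree edge, the edge multiplicities of the walk have the same parity, and at most one of them is zero. A path of length $\ell$ thus costs at least $\ell$ if it is odd, and at least $2\ell(1-1/K)$ if it is even. The walk crosses the cut around each triangle an even number of times, so at least one of the three paths at that triangle is even.

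Give each triangle at level $i$ the weight $2^{-i}/3$. The length of every path is at least the total weight of the triangles at its ends. Hence the even paths have total length at least $(m-1)/3$. All paths together have length $m$, so $\tau\ge(1-1/K)(m+(m-1)/3)$.\qed

\section{Proof of Proposition~\ref{prop:plane}}\label{app:plane}

Let $m$ be large and put the depot at the origin. Place $k$ \emph{heavy} customers with demand $1$ at $(0,1)$. Place a \emph{light} customer with demand $1/(2km)$ at each point $(i/m,j/m)$ with $i\in[2k]$ and $j\in[m]$. The light customers form $2k$ columns and have total demand $1$. For large $m$ we have $r_{\max}\le2$. Moreover, $z^*\ge\Delta\ge2k$.

Set $x=1$ between consecutive customers of each column and between the depot and the bottom of each column. Set $x=1/k$ between the top of each column and each heavy customer. Let $y=1/k$ at the heavy customers and $y=0$ elsewhere. All customers have degree $2$.

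Suppose that a nonempty set $S\subseteq V_+$ contains $j$ heavy customers and $i$ column tops, and meets $i'$ further columns. The edges at heavy customers contribute $2j+i-2ij/k$ to $x(\delta(S))$, and the other edges contribute at least $i+2i'$. Therefore
\[
x(\delta(S))\ge2j+2i(1-j/k)+2i'\ge2 .
\]
If $S$ has no light customer, then $d(S)=j$ and its SRI holds. Otherwise $i+i'\ge1$ and $2y(S)=2j/k$, so $x(\delta(S))+2y(S)\ge2j+2=2\lceil d(S)\rceil$. Thus $(x,y)$ is feasible for \eqref{eq:sri}. Its cost tends to $2k+2$ as $m\to\infty$, so $z^*\le2k+3$ for large $m$.

Now take any routing plan and an integer vector $y\ge0$ that satisfies \eqref{eq:action} on each of its routes. Consider a maximal run of $j$ consecutive heavy customers on a route. Its two neighbors are light customers or the depot. Charge to the run its two boundary edges, its own recourse cost, and half of the recourse cost at each light neighbor. No cost is charged more than once in total.

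We claim that the run is charged at least $2j$. By \eqref{eq:action}, it contains at least $j-1$ unloading trips, each of cost $2$, and we are done if it contains $j$. Otherwise, let $u$ be a light neighbor. The run together with $u$ has demand greater than $j$, so $y_u\ge1$. The charge on the side of $u$ is then at least $r_u$ plus the distance from $u$ to $(0,1)$, which is at least $1$. On a side where the neighbor is the depot, the boundary edge alone costs $1$. This proves the claim, so the runs are charged at least $2k$ in total.

The degrees of the light customers sum to $4km$, and at most $2k$ of these edge ends belong to edges at heavy customers. The plan thus has at least $2km-k$ uncharged edges at light customers, counted with multiplicity, and each has length at least $1/m$. Hence $\opt(\Q^*)\ge4k-k/m\ge4k-1$ for $m\ge k$.\qed

\end{document}
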